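# The Price of Sampling Without Replacement in Non-smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well an arbitrary first-order method can minimize an average of $n$ convex Lipschitz losses when it reads them in $K$ passes, taking one subgradient of each loss per pass. For every fixed $K$, we prove that the optimal dimension-free error is
$$\Theta\Big(n^{-1/2}\,(n/\log n)^{1/(3\cdot 2^K)}\Big).$$
We also show that $\Theta(\log\log n)$ passes are necessary and sufficient to match the $O(1/\sqrt{nK})$ rate of sampling with replacement. The lower bound covers randomized algorithms that choose their own order. The upper bounds use random reshuffling, for which the previous rate was $O(n^{-1/4}K^{-1/2})$. Finally, we show that benign underfitting is unavoidable in stochastic convex optimization: every one-pass algorithm with excess population risk $O(1/\sqrt n)$ has training error and generalization gap $\Omega(1)$ on some instance.

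## 1 Introduction

Stochastic gradient methods are easiest to analyze when examples are drawn with replacement. With $nK$ such draws, SGD minimizes an average of $n$ convex Lipschitz losses up to error $O(1/\sqrt{nK})$, which is optimal in high dimension [13]. Implementations usually proceed in passes instead, visiting each example once per pass. Whether this costs anything is a long-studied question [16, 18, 12].

For non-smooth losses, Koren, Livni, Mansour and Sherman [7] showed that it is costly for SGD. With a constant step size, $K$ shuffled passes may leave error $\Omega(n^{-1/4}K^{-3/4})$, and their upper bound is $O(n^{-1/4}K^{-1/2})$. They also discovered *benign underfitting*: one pass of SGD attains the optimal population risk while its training error may stay constant.

These results concern one update rule. They do not say whether the loss comes from SGD or from reading the data in passes. An algorithm might remove it by using other step sizes, by running several trajectories, by storing all of its subgradients, or by choosing a better order. This leads to the question we address:

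> What is the smallest error that any first-order algorithm can guarantee in $K$ passes?

We find that part of the loss is inherent, and that this part shrinks very quickly with $K$. Up to logarithmic factors, which we also determine, the optimal errors after one, two and three passes are
$$n^{-1/3},\qquad n^{-5/12},\qquad n^{-11/24}.$$
Thus any constant number of passes is polynomially worse than sampling with replacement, and the difference disappears after order $\log\log n$ passes.

**Underfitting in one pass.** For i.i.d. data we determine the trade-off between test and training error. A one-pass algorithm that guarantees excess population risk $\delta$ must incur training error of order $1/(n\delta^2\sqrt{\log(n\delta^2)})$, and this is attained. At the optimal statistical rate, this quantity is a constant.

**Our techniques.** The lower bound builds on the key idea of [7]. There, the loss writes past examples into the iterate and uses this record to produce subgradients that hurt exactly those examples, which will not be seen again.

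An arbitrary algorithm can try to erase or falsify such a record by combining subgradients. We design a record for which both attempts fail, so that the algorithm can only grow a tree of true histories, one node per query. A later pass can repair the damage done by an earlier one. We arrange that every repair opens a smaller copy of the original problem.

The upper bounds have two ingredients. The first averages SGD trajectories that branch along a binary tree. The second is the fact that reshuffled SGD approaches a regularized minimizer at the optimal rate in *distance*, although it does not do so in value.

### 1.1 Summary of main contributions

Let $\Psi(n,K)=(n/\log n)^{1/(3\cdot 2^K)}$.

- **A lower bound for all algorithms.** In Section 3 we show that every $K$-pass algorithm has worst-case error $\Omega(\Psi(n,K)/\sqrt{nK})$, and that every statistically optimal one-pass algorithm underfits.
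- **An optimal one-pass algorithm.** In Section 4 we show that branching SGD attains error $O(n^{-1/3}(\log n)^{-1/6})$, as well as the optimal trade-off between test and training error.
- **Optimal multi-pass algorithms.** In Section 5 we obtain error $O(\Psi(n,K)/\sqrt n)$ for all $K$, and $O(1/\sqrt{nK})$ for $K\ge2\lceil\log\log n\rceil$.

The bounds match up to constants for fixed $K$ and for $K\ge 2\lceil\log\log n\rceil$. In between they differ by $O(\sqrt{\log\log n})$. The lower bounds use a very large dimension, which we do not quantify. The upper bounds use a fresh shuffle in every pass.

### 1.2 Additional related work

**Sampling without replacement.** Most analyses assume smoothness [12, 11, 8]. Shamir [18] treats Lipschitz losses of linear predictors. Liu and Zhou [9] give last-iterate and suffix-average bounds for shuffled SGD on general non-smooth losses, with the same $n^{-1/4}$ dependence as in [7]. For one pass, the stability lemma of [19, 7] already yields $O(n^{-1/3})$ if SGD is stopped after $n^{2/3}$ steps. We know of no earlier lower bound that separates shuffled from with-replacement access for all algorithms in this setting.

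**Generalization lower bounds.** The construction of [7] draws on [4, 3], and its dimension was reduced in [17]. Livni [10] converts sample-dependent oracles into ordinary ones for gradient descent, and [21] studies overfitting of multi-pass SGD. These works analyze specific update rules. Amir et al. [2] treat all full-batch methods, with population risk as the objective. Ranade and Sahai [15] give a linear regression model in which every predictor in the span of the data must fit poorly in order to generalize.

**Tools.** Chains of linear pieces and random rotations are standard in oracle lower bounds [13, 22, 5]. Branching SGD trajectories were introduced by Su and Zhu [20] for uncertainty quantification. We use the monotonicity argument of [4], the swap argument of [12, 19], and comparison with the gradients at the optimum as in [11]. Our outer loop is a localization scheme in the style of [1, 6], with a doubly exponential schedule like those of batched bandits [14].

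## 2 Preliminaries

Let $W$ be the Euclidean unit ball of $\mathbb R^d$, and let $\Pi$ be the projection onto it. An instance specifies convex $1$-Lipschitz losses $f(\cdot;z):\mathbb R^d\to\mathbb R$ and a fixed choice of subgradients $\nabla f(w;z)$. For $S=(z_1,\dots,z_n)$ let
$$\hat F(w)=\frac1n\sum_{i=1}^n f(w;z_i).$$
The *training error* of $w$ is $\hat F(w)-\min_W\hat F$. When $S$ is drawn i.i.d., $F(w)=\mathbb E_z f(w;z)$ is the population risk, and the *generalization gap* of an output $\hat w$ is $|\mathbb E[\hat F(\hat w)-F(\hat w)]|$.

An algorithm accesses the losses only through queries $(w,i)\in W\times[n]$, answered by $f(w;z_i)$ and $\nabla f(w;z_i)$. It is a **$K$-pass algorithm** if its queries form $K$ consecutive passes, each containing every index at most once. It may be randomized, may choose points and indices adaptively, and may output any $\hat w\in W$.

A **reshuffling algorithm** follows a fresh uniformly random permutation in each pass, possibly ignoring some of the examples. Algorithms are defined in every dimension, and logarithms are to base 2.

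## 3 A lower bound for all multi-pass algorithms

**Theorem 1.** *Let $n\ge8$ and $K\ge1$. There is a dimension $d$ such that for every $K$-pass algorithm there are $n$ convex $1$-Lipschitz losses on $\mathbb R^d$ with*
$$\mathbb E\big[\hat F(\hat w)\big]-\min_W\hat F\ \ge\ \frac{\Psi(n,K)}{500\sqrt{nK}} .$$

The full proof is in Appendix A. Here is an informal outline.

*Proof sketch.* Start with one pass. For every sequence $h$ of examples, each loss contains the pieces
$$\pm\big((X-1)/\sqrt m+\langle C,N(h)\rangle\big),$$
where $X$ is a scalar variable, $C$ is a vector variable, and $N(h)$ is a unit "noise" vector. The optimum has $X=1$ and $C=0$. A subgradient reveals the direction of $X$ only together with noise. Auxiliary coordinates ensure that a query to $z$ reveals either a known sequence or a known sequence extended by $z$.

Sequences of length at most $m$ carry only $m$ distinct noise vectors, too few to reach error $\varepsilon\approx1/\sqrt m$ with a small constant. The noise of a longer sequence lies in coordinates that are penalized by the examples in that sequence. These examples have already been used, so the algorithm never sees their penalties. For any tree of sequences the average penalty is at least of order $m/(n\sqrt{\log(8n/m)})$. Balancing this with $\varepsilon$ gives $m\approx n^{2/3}(\log n)^{1/3}$.

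In a second pass the penalties become visible, and their subgradients can cancel the noise. However, they displace a new block of variables by a comparable amount. Undoing this displacement is a copy of the original problem with $m$ replaced by about $m^2/(nK)$. We stack $K$ such stages, and the last one opens only in the last pass. ∎

### 3.1 Underfitting in stochastic convex optimization

The one-stage construction also relates training error to population risk. Define
$$\Gamma(n,\delta)=\frac1{n\delta^2\sqrt{\log(n\delta^2)}} .$$

**Theorem 2.** *There is a constant $c_0\in(0,1)$ such that the following holds whenever $3/\sqrt n\le\delta\le c_0n^{-1/3}(\log n)^{-1/6}$. Suppose a one-pass algorithm satisfies $\mathbb E F(\hat w)-\min_WF\le\delta$ on every instance with i.i.d. data. Then on some such instance its expected training error and its generalization gap are both $\Omega(\Gamma(n,\delta))$.*

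*In particular, if $\delta=O(1/\sqrt n)$, both are $\Omega(1)$.*

The proof is in Appendix B.

## 4 Branching SGD in one pass

Both of our algorithms use updates of the form
$$w_{t+1}=\Pi\Big(w_t-\eta_t\big(\nabla f(w_t;z)+\lambda(w_t-c)\big)\Big),\qquad \lambda\ge0,\quad \eta_t\lambda\le1. \tag{1}$$
We assume that the sequence of examples is exchangeable. This covers both i.i.d. data and a random permutation of a fixed training set. Two runs that read different positions then stay close to each other.

**Lemma 3.** *Let $w_t,w_t'$ be functions of the examples at a fixed set of positions. Update them by (1), using the examples $z,z'$ at two fixed positions outside this set. Then*
$$\mathbb E\|w_{t+1}-w'_{t+1}\|^2\le(1-\eta_t\lambda)^2\,\mathbb E\|w_t-w_t'\|^2+4\eta_t^2 .$$

*Proof.* Projection is non-expansive, so it suffices to bound the expected squared norm of
$$(1-\eta_t\lambda)(w_t-w_t')-\eta_t\big(\nabla f(w_t;z)-\nabla f(w'_t;z')\big).$$
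By exchangeability we may replace $z'$ by $z$ in the expectation of the cross term. That term is then non-positive, by monotonicity of subgradients. ∎

**The algorithm.** Take a complete binary tree of depth $L$, and assign $b$ positions to each non-root vertex in breadth-first order. We require $b(2^{L+1}-2)<n$, so position $n$ is unused.

Along each root-to-leaf path $P$, run $m=bL$ steps of (1) from $w_1=c\in W$, with $\lambda=0$ and constant step size $\eta$. Paths share the steps on their common vertices, so each example is queried at most once. Let $x_P$ be the average of $w_1,\dots,w_m$ on $P$. The output $\hat w$ is the average of all the $x_P$.

**Theorem 4.** *For every fixed $u\in W$, branching SGD satisfies*
$$\mathbb E\big[f(\hat w;z_n)-f(u;z_n)\big]\le\frac{\|u-c\|^2}{2\eta m}+\frac\eta2,
\qquad
\Big|\mathbb E\big[\hat F(\hat w)-f(\hat w;z_n)\big]\Big|\le\frac{6\eta\, m^{3/2}}{n\sqrt L}.$$

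*Proof.* If step $t$ of a path reads position $p$, exchangeability gives $\mathbb E f(w_t;z_p)=\mathbb Ef(w_t;z_n)$. The first claim follows from the regret bound $\|u-c\|^2/(2\eta)+\eta m/2$ of projected gradient descent and from convexity.

For a vertex $v$, let $x_v$ be the average of $x_P$ over the paths through $v$, and let $v'$ be the sibling of $v$. For $v$ at depth $i$ set $\Delta_i^2=\mathbb E\|x_v-x_{v'}\|^2$, which depends only on $i$. Lemma 3 and convexity give $\mathbb E\|x_P-x_{P'}\|^2\le4\eta^2m$ for any two paths. Applying the parallelogram law at each level,
$$\frac14\sum_{i=1}^L\Delta_i^2=\mathbb E\,\frac1{2^L}\sum_P\|x_P-\hat w\|^2=\frac12\,\mathbb E\,\frac1{4^L}\sum_{P,P'}\|x_P-x_{P'}\|^2\le2\eta^2m .$$

Let position $p$ belong to a vertex $v$ at depth $i$, and use a superscript $(p)$ for the run with $z_p$ and $z_n$ swapped. Then
$$\mathbb Ef(\hat w;z_p)=\mathbb Ef(\hat w^{(p)};z_n),\qquad \hat w-\hat w^{(p)}=2^{-i}\big(x_v-x_v^{(p)}\big).$$
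The swap does not change $x_{v'}$, and $(x_v^{(p)},x_{v'})$ has the same law as $(x_v,x_{v'})$. The triangle inequality through $x_{v'}$ therefore gives $\mathbb E\|x_v-x_v^{(p)}\|\le2\Delta_i$.

There are $2^ib$ positions at depth $i$, and unused positions contribute nothing. So the second quantity in the theorem is at most
$$\frac{2b}n\sum_{i=1}^L\Delta_i\le\frac{2b}n\sqrt{8L\eta^2m}\le\frac{6\eta\, m^{3/2}}{n\sqrt L}.\qquad∎$$

**Corollary 5.**

1. *Fix $S$ with $n\ge8$. Let $c,u\in W$ be independent of the shuffle, with $\mathbb E\|u-c\|^2\le r^2$. Given $c$ and $r$, one shuffled pass finds $\hat w$ with*
$$\mathbb E[\hat F(\hat w)-\hat F(u)]=O\big(r\,n^{-1/3}(\log n)^{-1/6}\big).$$
2. *For i.i.d. data and $\delta$ as in Theorem 2, one pass attains expected excess population risk at most $\delta$, with expected training error and generalization gap $O(\Gamma(n,\delta))$.*

*Proof.* For a shuffled training set, $\mathbb Ef(u;z_n)=\mathbb E\hat F(u)$. With $\eta=r/\sqrt m$, Theorem 4 gives
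$$\mathbb E[\hat F(\hat w)-\hat F(u)]\le r\Big(\frac1{\sqrt m}+\frac{6m}{n\sqrt L}\Big). \tag{2}$$

For part 1, take $L=\lfloor(\log n)/4\rfloor$ and $b=\lceil(n/L)^{2/3}\rceil$. The tree uses at most $4n^{11/12}$ positions, so it fits once $n$ exceeds an absolute constant. For smaller $n$, output $c$.

For part 2, take $c=0$, $r=1$, $L=\lfloor\log(n\delta^2)\rfloor-2$ and $b=\lceil1/(\delta^2L)\rceil$. Then $b\,2^{L+1}\le n$, $L\ge\frac14\log(n\delta^2)$ and $\delta^{-2}\le m\le2\delta^{-2}$. Since $\mathbb Ef(\hat w;z_n)=\mathbb EF(\hat w)$, Theorem 4 bounds the risk and the gap. For the training error, condition on the unordered sample, apply (2) to an empirical minimizer, and use $\delta=O(\Gamma(n,\delta))$. ∎

## 5 Multi-pass algorithms for empirical risk minimization

**Theorem 6.** *Let $n\ge8$. There are $K$-pass reshuffling algorithms whose expected training error, on every instance and in every dimension, is*

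1. *$O(\Psi(n,K)/\sqrt n)$ for every $K\ge1$;*
2. *$O(1/\sqrt{nK})$ for every $K\ge2\lceil\log\log n\rceil$.*

*The implied constants are absolute.*

By Theorem 1, the rate in part 2 requires $\Psi(n,K)=O(1)$, that is, $K\ge\log\log n-O(1)$.

The proof rests on the following distance bound.

**Lemma 7.** *Fix $c\in W$ and $\lambda>0$, and let $u$ minimize $\hat F(w)+\frac\lambda2\|w-c\|^2$ over $W$. Run (1) from $c$ with $\eta_t=1/(\lambda t)$ on the first $\lceil n/2\rceil$ examples of each of $E$ reshuffled passes. The last iterate $w$ satisfies*
$$\mathbb E\|w-u\|^2\le\frac{12}{\lambda^2nE}.$$

*Proof.* By optimality there are $g_i\in\partial f(u;z_i)$ whose average $\bar g$ satisfies $u=\Pi(u-\eta(\bar g+\lambda(u-c)))$ for all $\eta>0$. Put $\xi_i=g_i-\bar g$. These vectors sum to zero, and their mean squared norm is at most 1.

Let $i_t$ be the index read at step $t$. Set $a_t=\mathbb E\|w_t-u\|^2$ and $\beta_t=\mathbb E\langle\xi_{i_t},w_t\rangle$. Monotonicity gives
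$$\langle\nabla f(w_t;z_{i_t})-\bar g,\,w_t-u\rangle\ge\langle\xi_{i_t},w_t-u\rangle .$$
Expanding the square as in Lemma 3 and using $\mathbb E\xi_{i_t}=0$,
$$t^2a_{t+1}\le(t-1)^2a_t+\frac{2(t-1)|\beta_t|}\lambda+\frac4{\lambda^2}. \tag{3}$$

It remains to bound $\beta_t$. Let $\pi$ be the current permutation, and let $j\le n/2$ be the number of its positions read before step $t$. Put $\Xi=\sum_{p\le j}\xi_{\pi(p)}$. Distinct summands have non-positive expected inner product, so $\mathbb E\|\Xi\|^2\le j$.

Let $w_t'$ be the iterate obtained by redoing these $j$ steps with positions $j+1,\dots,2j$. Exchangeability and $\sum_i\xi_i=0$ give
$$\mathbb E\langle\Xi,w_t\rangle=-(n-j)\beta_t,\qquad \mathbb E\langle\Xi,w_t'\rangle=j\beta_t .$$
Hence $n\beta_t=\mathbb E\langle\Xi,w_t'-w_t\rangle$. Lemma 3, applied conditionally on the earlier passes, gives $(t-1)^2\,\mathbb E\|w_t-w_t'\|^2\le4j/\lambda^2$. By Cauchy–Schwarz,
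$$(t-1)|\beta_t|\le\frac{2j}{\lambda n}\le\frac1\lambda .$$
Summing (3) over all $N=E\lceil n/2\rceil$ steps yields $a_{N+1}\le6/(\lambda^2N)$. ∎

*Proof of Theorem 6.* We run $P$ phases, with $E_k$ passes in phase $k$. For a parameter $\rho\in(0,1]$, define
$$r_k=2^{-k}\rho^{2^k-1},\qquad\lambda_k=\frac1{r_k}\sqrt{\frac{12}{nE_k}} .$$
Let $c_0=0$, and let $u_0$ minimize $\hat F$ over $W$. Phase $k$ applies Lemma 7 with center $c_{k-1}$ and parameter $\lambda_k$. Denote its output by $c_k$ and its regularized minimizer by $u_k$. Then $\mathbb E\|c_k-u_k\|^2\le r_k^2$ for all $k\ge0$.

Optimality of $u_k$ gives $\hat F(u_k)\le\hat F(u_{k-1})+\frac{\lambda_k}2\|u_{k-1}-c_{k-1}\|^2$. Since $r_{k-1}^2/r_k=4\cdot2^{-k}/\rho$,
$$\mathbb E\hat F(u_P)-\hat F(u_0)\le\frac7{\rho\sqrt n}\sum_{k=1}^P\frac{2^{-k}}{\sqrt{E_k}} . \tag{4}$$

For part 1, take $P=K-1$, $E_k=1$ and $\rho=1/\Psi(n,K)$. Then (4) is at most $7\Psi(n,K)/\sqrt n$. In the last pass, apply Corollary 5 with $c=c_P$, $u=u_P$ and $r=r_P$. Because $\rho^{2^{K-1}}=(n/\log n)^{-1/6}$, this adds an error of order
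$$r_P\,n^{-1/3}(\log n)^{-1/6}\le\frac1{\rho\sqrt n}.$$

For part 2, take $P=\lfloor K/2\rfloor$, $E_k=\lceil2^{-k-1}K\rceil$ and $\rho=1/2$, and output $c_P$. This uses at most $K$ passes, and (4) is $O(1/\sqrt{nK})$. Since $P\ge\log\log n$,
$$\mathbb E[\hat F(c_P)-\hat F(u_P)]\le r_P\le2^{1-P}/n=O(1/\sqrt{nK}).\qquad∎$$

## A Proof of Theorem 1

Let $T=nK$, let $Z$ be a finite set, and let $S$ consist of $n$ distinct elements of $Z$. The construction depends on positive integers $m_1,\dots,m_K$, chosen later, and not on $S$. Set
$$\varepsilon=\frac1{32\sqrt{m_1}} .$$
We build $2$-Lipschitz losses $f_z$ and halve them at the end.

### A.1 The construction

**Nodes and noise.** A *node* is a sequence over $Z$ of length, or *depth*, at most $T+1$. The empty sequence $\emptyset$ is the root, and $g\preceq h$ means that $g$ is a prefix of $h$. Let $V$ be the set of pairs $(g,j)$, where $g$ is a node and $j\in[T+1]$. Let $V(z)$ consist of those pairs in which $z$ occurs in $g$.

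In stage $k\in[K]$, a non-root node $h$ is *shallow* if $|h|\le m_k$ and *deep* otherwise. In stage $K$, *band* $r\ge0$ consists of the depths $rm_K+1,\dots,(r+1)m_K$. Define unit vectors $N_k(h)\in\mathbb R^V$ by
$$N_k(h)=\begin{cases}
e_{(\emptyset,|h|)}&h\text{ shallow},\\[2pt]
e_{(h,|h|)}&h\text{ deep},\ k<K,\\[2pt]
m_K^{-1/2}\sum_g e_{(g,|h|)}&h\text{ deep},\ k=K.
\end{cases}$$
The last sum runs over the $m_K$ prefixes of $h$ that lie in the band just before the band of $h$.

**Variables.** Let $J_1$ be a singleton and $J_{k+1}=J_k\times V$. A vector $x$ has blocks $X_k\in\mathbb R^{J_k}$ for $k\le K+1$ and $C_k\in\mathbb R^{J_{k+1}}$ for $k\le K$, together with the record coordinates defined below. We view $C_k$ and $X_{k+1}$ as matrices whose columns are indexed by $V$.

With $X_1^\star=1$ and $X_k^\star=0$ for $k>1$, define
$$Y_{k,h}(x)=\frac{X_k-X_k^\star}{\sqrt{m_k}}+C_kN_k(h).$$
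Let $R_{k,z}(x)$ be $C_k+X_{k+1}$ with the columns outside $V(z)$ set to zero.

Let $Q_k$ be the finite set of nonzero vectors in the unit ball of $\mathbb R^{J_k}$ whose entries are multiples of $1/(2|J_k|)$. For $y\ne0$, rounding the entries of $y/\|y\|$ toward zero gives $q\in Q_k$ with $\operatorname{supp}q\subseteq\operatorname{supp}y$ and $\langle q,y\rangle\ge\|y\|/2$.

**Records.** The records of stage $k$ are of three kinds. Each record *mentions* a set of nodes, which always includes the root.

- The *empty record* has length 0 and mentions only the root.
- A *penalty* is a pair $p=(z,q)$, where $q\in Q_{k+1}$ is supported on the columns $V(z)$. It has length 1 and mentions every $g$ for which some column $(g,j)$ of $q$ is nonzero. It is *available* only to $z$.
- An *extension* is a tuple $p=(s,h,q,\sigma)$. Here the parent $s$ is a stage-$k$ record of length at most $T$, $h$ is a non-root node, $q\in Q_k$ and $\sigma\in\{\pm1\}$. Its length exceeds that of $s$ by one. It mentions $h$ and everything that $s$ mentions. It is *available* to $z$ if $s$ mentions $h$, or if $h=gz$ for a node $g$ that $s$ mentions.

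Each nonempty record $p$ has its own coordinate $x[p]$. For the empty record we use the constant $x[\emptyset]=1$. Let $d_0$ be the total number of coordinates, which is finite.

**Losses.** Let $\gamma=\varepsilon/(|J_{K+1}|+1)$, and let $\|q\|_0$ be the number of nonzero entries of $q$. Each nonempty record of stage $k$ defines an affine *piece*:
$$\ell_p(x)=\begin{cases}
\langle q,C_k+X_{k+1}\rangle-\gamma\|q\|_0+\frac\gamma4\,x[p]&p=(z,q),\\[3pt]
\langle q,Y_{k,h}(x)\rangle-\gamma\|q\|_0+\frac\gamma4\big(x[p]+\sigma x[s]\big)&p=(s,h,q,\sigma).
\end{cases}$$
The loss $f_z$ is the maximum of the zero piece and all pieces available to $z$, over all stages. The oracle returns the gradient of the first maximizing piece in a fixed order.

Every piece is $2$-Lipschitz. Every $f_z$ is nonnegative and vanishes at the point with $X_1=1$ and all other coordinates zero.

For all $h$ and $q$, the record $((\emptyset,h,q,1),h,q,1)$ is available to every $z$. The rounding property therefore gives, for $\|x\|\le1$ and all $z,k,h$,
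$$f_z(x)\ge\tfrac12\|Y_{k,h}(x)\|-\varepsilon,\qquad f_z(x)\ge\tfrac12\|R_{k,z}(x)\|-\varepsilon . \tag{5}$$

### A.2 Histories cannot be forged

A *transcript* lists at most $T$ queried examples from $S$, arranged in at most $K$ passes, each with one piece of its loss. These pieces and their records are called *returned*. Relative to a transcript:

- A node is *discovered* in stage $k$ if it is the root or is the node $h$ of a returned stage-$k$ extension.
- $V_k^\circ$ is the union of the supports of $N_k(h)$ over the discovered non-root nodes of stage $k$.
- $J_1^\circ=J_1$, and $J_{k+1}^\circ$ is the union of the supports of the vectors $q$ in the returned stage-$k$ penalties.

The following pieces are *admissible*:

- the zero piece;
- a stage-$k$ penalty with $\operatorname{supp}q\subseteq J_k^\circ\times V_k^\circ$;
- a stage-$k$ extension with $\operatorname{supp}q\subseteq J_k^\circ$ whose parent is empty or returned.

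A transcript is admissible if each of its pieces is admissible relative to the entries before it.

**Lemma 8.** *In an admissible transcript:*

1. *Every node mentioned by a returned record is discovered in that record's stage. A query to $z$ discovers at most one new node, which has the form $gz$ with $g$ already discovered.*
2. *No stage-$k$ extension is returned before pass $k$, and no stage-$k$ penalty is returned before pass $k+1$.*

*Proof.* Part 1 follows by induction on the transcript, which also shows that the discovered nodes are closed under taking prefixes. An admissible penalty mentions only prefixes of discovered nodes. The parent of an admissible extension mentions only discovered nodes, so availability gives the claim.

For part 2, consider a returned stage-$k$ penalty $(z,q)$. Since $q\ne0$, the example $z$ occurs in a previously discovered node. By part 1, an earlier query to $z$ returned a stage-$k$ extension, and that query belongs to an earlier pass. Moreover, a stage-$(k+1)$ extension requires $J_{k+1}^\circ\neq\emptyset$, and hence an earlier stage-$k$ penalty. Induction on $k$ completes the proof. ∎

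In particular, no stage-$K$ penalty is ever returned. The discovered non-root nodes of stage $K$ all come from the last pass, so they end in distinct examples of $S$.

Call $x$ *reachable* from a transcript if $\|x\|\le1$ and $x=\sum_p\omega_p\nabla\ell_p$ for some real coefficients on the returned records. Fix such coefficients. Let $\alpha_{k,h}$ be the sum of $\omega_pq$ over the stage-$k$ extensions with node $h$. Let $B_k$ be the sum of $\omega_pq$ over the stage-$k$ penalties. Then
$$X_k=U_k+B_{k-1},\qquad C_k=\sum_h\alpha_{k,h}N_k(h)^{\!\top}+B_k,\qquad\text{where }U_k=\frac1{\sqrt{m_k}}\sum_h\alpha_{k,h}, \tag{6}$$
with $B_0=0$ and $U_{K+1}=0$. For an admissible transcript, the following facts hold:

- $B_K=0$.
- $X_k$ is supported on $J_k^\circ$.
- $C_k$ and $X_{k+1}$ are supported on $J_k^\circ\times V_k^\circ$.
- The columns $(\emptyset,j)$ of $B_k$, $U_{k+1}$ and $X_{k+1}$ vanish.

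**Lemma 9.** *Let $x$ be reachable from an admissible transcript. For every $z$, each inadmissible piece of $f_z$ is strictly smaller than $f_z$ at $x$.*

*Proof.* Suppose first that $\ell_p$ violates its support condition. By the facts above, $q$ has a nonzero entry at which the vector paired with $q$ vanishes. If this is the only nonzero entry of $q$, then $\ell_p(x)\le-\gamma/2<0$. Otherwise, setting it to zero gives another piece of $f_z$ whose value is larger by at least $\gamma-\gamma/2$.

It remains to consider a stage-$k$ extension $p=(s,h,q,\sigma)$ whose parent is nonempty and not returned. The coordinate of a record appears only in its own gradient and in those of its children. By admissibility, a nonempty record with a nonzero coordinate has therefore been returned. Hence $x[s]=x[p]=0$.

Call a node *marked* if it is mentioned by a stage-$k$ record $s'$ with $x[s']\ne0$. The root is marked. We use two observations.

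**(a)** *If a stage-$k$ record has a nonzero coefficient, all nodes that it mentions are marked.* Among that record and its descendants, take a longest $s'$ with $\omega_{s'}\neq0$. Then $x[s']=\gamma\omega_{s'}/4\ne0$.

**(b)** *Let $\psi(g)=q^\top C_kN_k(g)$. It suffices to find a non-root node $h'$ with $\psi(h')\ge\psi(h)$ that is either marked or of the form $gz$ with $g$ marked.* To see this, take a longest stage-$k$ record $s'$ with $x[s']\ne0$ that mentions the marked node. It is empty or returned, so its length is at most $T$. The extension $p'=(s',h',q,\operatorname{sign}x[s'])$ is available to $z$, and $x[p']=0$ by maximality. Therefore
$$\ell_{p'}(x)-\ell_p(x)=\psi(h')-\psi(h)+\tfrac\gamma4|x[s']|>0 .$$

We now find $h'$ in each of three cases.

*Case 1: $\psi(h)\le0$.* By (6), (a) and $B_K=0$, a column $(\cdot,j)$ of $C_k$ can be nonzero only if some node of depth $j$ is marked. Let $g$ be a deepest marked node. It is discovered, so $|g|\le T$. The node $h'=gz$ has $\psi(h')=0$.

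*Case 2: $\psi(h)>0$, and either $h$ is shallow or $k<K$.* Here $N_k(h)$ selects a single column of $C_k$, and that column is nonzero. By (6) and (a), some marked node $h'$ has $N_k(h')=N_k(h)$.

*Case 3: $\psi(h)>0$, $h$ is deep and $k=K$.* For $|g|\le|h|$ define
$$\varphi(g)=\sum_{u\succeq g,\ |u|=|h|}\langle q,\alpha_{K,u}\rangle .$$
Since $B_K=0$, the quantity $\sqrt{m_K}\,\psi(h)$ is the sum of $\varphi$ over the prefixes of $h$ in the preceding band. Let $g$ be the deepest of these prefixes with $\varphi(g)>0$.

A node of depth less than $|h|$ with positive $\varphi$ has a child with positive $\varphi$. Following such children from $g$, we reach a node $h'$ of depth $|h|$ with $\alpha_{K,h'}\ne0$. This node is marked by (a). Its prefixes agree with those of $h$ up to $g$. After $g$, its prefixes in the band have positive $\varphi$, and those of $h$ do not. Thus $\psi(h')\ge\psi(h)$. ∎

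### A.3 From spans to arbitrary algorithms

Let $M$ be a uniformly random $d\times d_0$ matrix with orthonormal columns, and give the algorithm the losses $w\mapsto f_z(M^\top w)$. These are nonnegative and have a common zero in $W$.

**Lemma 10.** *For all sufficiently large $d$, the following holds for every $K$-pass algorithm and every $S$ with distinct elements. With probability at least $9/10$, the transcript is admissible and $M^\top\hat w$ is within distance $\varepsilon/4$ of a reachable point.*

*Proof.* There are finitely many transcripts and pieces, and each set of reachable points is compact. So the strict inequalities of Lemma 9 hold with a common margin $5\zeta$, for some $0<\zeta\le\varepsilon/4$. Since pieces are $2$-Lipschitz, all maximizing pieces are admissible at any point within distance $\zeta$ of a reachable point.

Fix the algorithm's randomness, including any shuffles. Consider any sequence $\tau$ of at most $T$ pieces, and let $E_\tau$ be the span of their gradients. Answer the algorithm's queries using the values and gradients of these pieces composed with $M^\top$, whether or not they are maximizers. Let $w_\tau\in W$ be its next query or its output, with $w_\tau=0$ if this is undefined.

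The point $w_\tau$ depends only on the restriction of $M$ to $E_\tau$. Given this restriction, $Mv$ is uniform on the unit sphere of $(ME_\tau)^\perp$ for every unit vector $v\perp E_\tau$. Hence
$$\mathbb E\operatorname{dist}(M^\top w_\tau,E_\tau)^2\le\frac{d_0}{d-d_0}.$$

Neither $\zeta$ nor the number of sequences depends on $d$. For large $d$, Markov's inequality and a union bound show that all these distances are at most $\zeta$ with probability at least $9/10$.

On this event, induct along the actual run. The projection of $M^\top w_\tau$ onto $E_\tau$ is reachable, so the next returned piece is admissible. The same distance bound applies to the output. ∎

### A.4 The error of reachable points

**Lemma 11.** *Let $x$ be reachable from an admissible transcript, and put $A_k=\big\|\sum_{h\ \mathrm{deep}}\alpha_{k,h}\big\|$.*

1. *If $f_z(x)\le\varepsilon$ for some $z\in Z$, then $A_1\ge20\varepsilon m_1$.*
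2. *If $\hat F(x)\le\varepsilon$, then for every $k<K$,*
$$\frac{A_{k+1}}{\sqrt{m_{k+1}}}\ge\frac{A_k}{\sqrt T}-16\varepsilon\sqrt{m_{k+1}}-\frac{4\varepsilon T}{m_k}.$$
3. *If $A_K>0$, then $m_K<n$ and*
$$\hat F(x)\ge\frac{A_K\sqrt{m_K}}{24\,n\sqrt{\log(8n/m_K)}}-\varepsilon .$$

*Proof.* In parts 1 and 2, inequality (5) gives $\|Y_{k,h}(x)\|\le4\varepsilon$ for all $k$ and $h$. Discovered nodes have depth at most $T$, so $C_kN_k(h)=0$ when $|h|=T+1$. This proves the first bound in (7) below.

For a shallow node $h$ of depth $j$ we have $C_kN_k(h)=\sum_{|g|=j}\alpha_{k,g}$, so this sum has norm at most $8\varepsilon$. Summing over the shallow depths proves the second bound:
$$\|X_k-X_k^\star\|\le4\varepsilon\sqrt{m_k},\qquad\|U_k\|\le\frac{A_k}{\sqrt{m_k}}+8\varepsilon\sqrt{m_k}. \tag{7}$$

*Part 1.* Since $X_1=U_1$ and $X_1^\star=1$, (7) gives
$$A_1/\sqrt{m_1}\ge1-12\varepsilon\sqrt{m_1}=20\varepsilon\sqrt{m_1}.$$

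*Part 2.* Let $D=\sum_{h\text{ deep}}\alpha_{k,h}N_k(h)^\top$. Its nonzero columns are the nonzero $\alpha_{k,h}$ with $h$ deep, and there are at most $T$ of them. So $\|D\|\ge A_k/\sqrt T$.

Let $R$ be $C_k+X_{k+1}$ with the columns $(\emptyset,j)$ set to zero. By (6),
$$D=R+U_{k+1}-2X_{k+1}. \tag{8}$$
Each nonzero column of $R$ belongs to a discovered deep node. By Lemma 8, such a node contains at least $m_k/K$ distinct examples of $S$. Using (5),
$$\frac{m_k}K\|R\|^2\le\sum_{z\in S}\|R_{k,z}\|^2\le\|R\|\sum_{z\in S}\|R_{k,z}\|\le4\varepsilon n\|R\| .$$
Thus $\|R\|\le4\varepsilon T/m_k$. Taking norms in (8) and applying (7) proves the claim.

*Part 3.* Write $m=m_K$. Stage $K$ has at most $n$ discovered non-root nodes, and one of them is deep, so $m<n$.

Let $v$ be the unit vector in the direction of $\sum_{h\text{ deep}}\alpha_{K,h}$. For a discovered node $g$ in band $r$, let $\varphi(g)$ be the sum of $\langle v,\alpha_{K,h}\rangle$ over its descendants $h$ in band $r+1$.

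Consider the $m$ columns $(g,j)$ of $C_K$ with $j$ in band $r+1$. Their inner products with $v$ sum to $\varphi(g)/\sqrt m$. Their squared norms therefore sum to at least $\varphi(g)^2/m^2$.

We have $X_{K+1}=0$. So if a discovered node $u$ in band $r$ ends in $z$, then
$$\|R_{K,z}\|\ge\frac1m\Big(\sum_{g\succeq u,\ g\text{ in band }r}\varphi(g)^2\Big)^{1/2}.$$

On the discovered nodes of each band, $\varphi$ is a flow in the sense of Lemma 12 (Appendix C). The values of these flows sum to $A_K$, and distinct nodes $u$ end in distinct examples. Applying Lemma 12 to the bands whose flow has positive value,
$$\sum_{z\in S}\|R_{K,z}\|\ge\frac{A_K\sqrt m}{12\sqrt{\log(8n/m)}} .$$
The claim follows from (5). ∎

### A.5 Choosing the parameters

Let $Z=S=[n]$, and set
$$m_K=\big\lceil2T(\log n/n)^{1/3}\big\rceil,\qquad m_k=\big\lceil2\sqrt{Tm_{k+1}}\big\rceil\quad(k<K).$$
Every $m_k$ is at least $\sqrt T$. Consequently, for $k<K$,
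$$m_k/\sqrt T\ge2\sqrt{m_{k+1}}\qquad\text{and}\qquad T/m_k\le\sqrt{m_{k+1}} .$$

Suppose that a point $x$ reachable from an admissible transcript has $\hat F(x)\le\varepsilon$. Parts 1 and 2 of Lemma 11 give $A_k\ge20\varepsilon m_k$ for every $k$, by induction, since $40-16-4=20$.

We also have $m_K\ge8$ and $m_K^{3/2}\ge2\sqrt2\,n\sqrt{\log n}$. Part 3 then gives
$$\hat F(x)\ge\big(\tfrac56\cdot2\sqrt2-1\big)\varepsilon>\varepsilon,$$
a contradiction. Thus every such point has $\hat F(x)>\varepsilon$.

By Lemma 10, the algorithm's training error is at least $\varepsilon/2$ with probability at least $9/10$. After halving the losses, some fixed $M$ gives expected error at least $\varepsilon/5$.

Finally, $m_k\le3\sqrt{Tm_{k+1}}$ can be written as $m_k/(9T)\le\sqrt{m_{k+1}/(9T)}$. Since $m_K\le3T(\log n/n)^{1/3}$,
$$\sqrt{m_1}\le3\sqrt T\,\Big(\frac{m_K}{9T}\Big)^{2^{-K}}\le\frac{3\sqrt T}{\Psi(n,K)} .$$
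Therefore $\varepsilon/5\ge\Psi(n,K)/(480\sqrt{nK})$. ∎

## B Proof of Theorem 2

Use the construction with $K=1$, the uniform distribution on $Z=[10n^2]$, and $m=m_1=\lfloor(512\delta)^{-2}\rfloor$. For $c_0\le1/512$ we have $m=\Theta(\delta^{-2})$ and $16\delta\le\varepsilon\le23\delta$.

The algorithm receives the rotated, halved losses. We compute with the unhalved ones, for which $\min F=\min\hat F=0$ and $\mathbb EF(\hat w)\le2\delta$. Over the choice of $M$, $S$ and the algorithm's randomness, consider three bad events:

- The sample contains a repetition. This has probability at most $1/20$.
- The sample has no repetition, but the conclusion of Lemma 10 fails. This has probability at most $1/10$.
- $F(\hat w)>\varepsilon/2$. By Markov's inequality, this has probability at most $1/4$.

With probability at least $1/2$ none of them occurs. In that case $M^\top\hat w$ is within $\varepsilon/4$ of a reachable point $x$ with $F(x)\le\varepsilon$. Parts 1 and 3 of Lemma 11 give $m<n$ and
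$$\hat F(\hat w)\ge\frac{20\varepsilon m^{3/2}}{24\,n\sqrt{\log(8n/m)}}-2\varepsilon\ge\frac m{40\,n\sqrt{\log(8n/m)}}-46\delta .$$

The losses are nonnegative, and $n\delta^2\ge9$ implies $\log(8n/m)=O(\log(n\delta^2))$. So for some fixed $M$ and an absolute constant $c_1>0$,
$$\mathbb E\hat F(\hat w)\ge c_1\Gamma(n,\delta)-23\delta,\qquad\mathbb E[\hat F(\hat w)-F(\hat w)]\ge c_1\Gamma(n,\delta)-25\delta .$$
In the stated range, $\delta/\Gamma(n,\delta)=n\delta^3\sqrt{\log(n\delta^2)}\le c_0^3$. Taking $c_0$ small enough completes the proof. ∎

## C An auxiliary lemma

Consider a forest on levels $1,\dots,m$, whose roots are at level 1. A *flow* is a real function $\varphi$ on its nodes such that, at every level below $m$, the value at a node equals the sum of the values at its children. The *value* of the flow is the sum of $\varphi$ over the roots.

**Lemma 12.** *If the forest has at most $n$ nodes and $\varphi$ is a flow of value $\Phi>0$, then*
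$$\sum_u\Big(\sum_{g\succeq u}\varphi(g)^2\Big)^{1/2}\ge\frac{\Phi\,m^{3/2}}{12\sqrt{\log(8n/m)}} .$$

*Proof.* Normalize so that $\Phi=1$. Send one unit of mass down the forest, dividing it among the roots, and then among the children of each node, in proportion to the positive part of $\varphi$. By induction this gives a nonnegative flow $\mu\le\max\{\varphi,0\}$ of value 1. It defines a random path $g_1,\dots,g_m$ that visits each node $g$ with probability $\mu(g)$.

Some level $m'\ge m/2$ contains at most $2n/m$ nodes. Hence $\mu(g_{m'})\ge m/(4n)$ with probability at least $1/2$.

For a node $u$ at level $l\le m'$ with $\mu(u)>0$,
$$\sum_{g\succeq u}\mu(g)^2\ge\mu(u)^2\;\mathbb E\Big[\sum_{j=l}^{m'}\frac{\mu(g_j)}{\mu(g_l)}\;\Big|\;g_l=u\Big].$$
By Jensen's inequality, the sum in the lemma is therefore at least
$$\mathbb E\sum_{l=1}^{m'}\Big(\sum_{j=l}^{m'}\frac{\mu(g_j)}{\mu(g_l)}\Big)^{1/2}. \tag{9}$$

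Fix a path with $\mu(g_{m'})\ge m/(4n)$, and group the levels $l\le m'$ by the value of $\lfloor\log(1/\mu(g_l))\rfloor$. Since $\mu$ is non-increasing along the path, this gives at most $\Lambda=\log(8n/m)$ intervals.

Within an interval, all the ratios in (9) are at least $1/2$. An interval of length $s$ thus contributes at least $\sum_{i=1}^s\sqrt{i/2}\ge\frac{\sqrt2}3s^{3/2}$. By convexity, the intervals together contribute at least
$$\frac{\sqrt2}3\cdot\frac{(m/2)^{3/2}}{\sqrt\Lambda}=\frac{m^{3/2}}{6\sqrt\Lambda}.$$
Such paths have probability at least $1/2$, which proves the lemma. ∎
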